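\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathsf{F}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Os}{O^{*}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}

\title{The cost of an error pattern in LU factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of correcting an LU factorization whose entries are
corrupted independently at random. For a dense invertible $n\times n$ matrix
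with generic rank profile and $k$ errors, it is the cost of reading the input
and multiplying a $\sqrt k\times n$ matrix by an $n\times\sqrt k$ matrix, up to
a factor $n^\varepsilon$. Thus $n^{1.656}$ random errors can be corrected in
almost quadratic time. More generally, take any set of error positions and
almost any ordering of its rows and columns. Our algorithm is not told the
positions, yet it matches, in the same sense, the best algebraic algorithm
designed for them. The lower bounds are unconditional and hold over every
infinite field. We also correct random errors directly in the pair
$(L,U^{-1})$, and we determine the cost of every error pattern in a product of
three matrices.
\end{abstract}

\section{Introduction}

A matrix product can be checked much faster than we know how to compute
it~\cite{Fre}, and a product with few wrong entries can be repaired without any
redundant data~\cite{Pagh,GLLPT,Roche}. Dumas, van der Hoeven, Pernet and
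Roche~\cite{DHPR} extended such repairs to LU factorization. On dense input,
their algorithm corrects $k$ errors in
\begin{equation}\label{eq:old}
 \tilde O\bigl(n^2+\min\{kn,\;k^{\omega-2}n^{4-\omega}\}\bigr)
\end{equation}
field operations. Since the client could always start again from the input,
they proposed to measure the capacity of such a scheme by the work of the
decoder. This raises the question of how much work a given kind of noise makes
necessary. Three situations are of particular interest.

\paragraph{Independent errors}
The basic model of a noisy memory or channel corrupts each entry with
probability $p$. The errors are then spread over all rows and columns, which is
the most expensive case in the analyses of~\cite{Roche,DHPR}.

\paragraph{Lost entries}
When a node fails, the client knows which entries are missing. One may hope that
an algorithm tailored to these positions is much faster than one that must find
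them.

\paragraph{Checksums}
Algorithm-based fault tolerance~\cite{HA} adds redundant values to the output.
Enough of them make correction cheap, and one may hope that fewer still save
part of the work.

\medskip
We show that independent errors cost only as much as the compact errors
of~\cite{Roche}, and that this cost is optimal. Knowing their positions does not
lower its exponent. Neither does any family of checksums whose size is at most a
fixed fraction, less than one, of the number of errors.

The closest earlier results concern products. There, correction is equivalent to
multiplication with a sparse output. For $k\ge n$, its worst-case cost is that
of an $n\times n$ by $n\times(k/n)$ product~\cite{ABFK,BGGW}. The lower bound
of~\cite{BGGW} hides a rectangular product in the errors, which requires a
pattern that contains a large full rectangle. A random pattern has none, and the
correct entries around it are nontrivial information that an algorithm might
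exploit. Musco and Ramesh~\cite{MR} obtain bounds for each individual sparsity
pattern, but they count matrix--vector queries and not arithmetic operations.

\subsection{Setting}

The matrix $A\in\F^{n\times n}$, with $n\ge2$, is invertible and has generic
rank profile. Hence $A=LU$ for a unique unit lower triangular $L$ and upper
triangular $U$. The two factors are stored in one $n\times n$ array. The client
has $A$ and a corrupted copy $\cL,\cU$ of this array; calligraphic letters
always denote data with errors. The \emph{pattern} $\Sigma\subseteq[n]^2$ is the
set of wrong cells, and the \emph{weight} of a row or column is the number of
its cells in $\Sigma$. The wrong values are arbitrary. All matrices are treated
as dense.

Our algorithms work over any field and use an element $\theta$ of order at least
$n^2$. A finite field without one is replaced by an extension of degree
$O(\log n)$. Our lower bounds apply to randomized algebraic algorithms over any
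infinite field (Section~\ref{sec:lower}).

\subsection{Outline and main results}

\emph{Notation.}
Let $\omega(\alpha,\beta,\gamma)$ be the exponent over $\F$ of the product of an
$n^\alpha\times n^\beta$ matrix by an $n^\beta\times n^\gamma$ matrix. For real
$a,b,c\ge1$, put
\[ \M(a,b,c)=\exp\omega(\ln a,\ln b,\ln c), \]
so that $\M(n,n,n)=n^\omega$. We fix an arbitrary $\varepsilon>0$, on which the
algorithms may depend, and write $\Os(f)$ for $O(n^\varepsilon f)$.\medskip

\emph{LU factorization.}
For a pattern $\Sigma$ with $k\ge1$ cells, define
\begin{equation}\label{eq:c}
 c(\Sigma)=\max\Bigl\{\M(\sqrt k,n,\sqrt k),\ \max_{(r,d)}\M(r,n,d)\Bigr\}.
\end{equation}
Here $(r,d)$ ranges over the real pairs with $1\le r\le d$ such that at least
$r$ rows, or at least $r$ columns, have weight at least $d$. Put
$c(\emptyset)=0$.

Section~\ref{sec:patterns} defines \emph{$\lambda$-spread} patterns. With
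probability at least $1-1/n$, any pattern becomes $O(\log n)$-spread when its
rows and columns are put in random order. Our main result is that, for every
$\lambda$-spread pattern, the cost of reading and correcting the factorization
is
\[ n^2+c(\Sigma) \]
up to a factor $\lambda^{O(1)}n^\varepsilon$. The upper bound
(Theorem~\ref{thm:lu}) is attained by one Monte Carlo algorithm that knows
nothing about $\Sigma$. The lower bound (Corollary~\ref{cor:spread}) holds for
algorithms designed for $\Sigma$.

For independent errors with $k=pn^2=n^\kappa$ and $1\le\kappa\le2$, the exponent
of correction is therefore exactly
\[ \max\{2,\ \omega(\kappa/2,1,\kappa/2)\} \]
(Corollary~\ref{cor:random}). With square products alone, the bound reads
$\Os(n^2+nk^{(\omega-1)/2})$. The recent bound $\omega\le9/4$~\cite{OAI} has a
rectangular form over all fields~\cite[Theorem~1.2]{ABZ}, which gives
$\omega(\kappa/2,1,\kappa/2)\le(1+\kappa/4)^2$. The cost is thus $\Os(n^2)$ up
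to $\kappa=4(\sqrt2-1)>1.656$. With $\omega=9/4$, the bound~\eqref{eq:old} is
quadratic only up to $\kappa=1$. That bound, however, covers all patterns, and
ours does not.\medskip

\emph{System solving.}
One of the open problems of~\cite{DHPR} is to correct $L$ and $R=U^{-1}$ from
the relation $AR=L$, with no candidate for $U$. Section~\ref{sec:systems} solves
it for independent errors, and for spread patterns with $O(\sqrt k)$ errors per
row. The cost is $\Os(\M(n,n,\sqrt k))$ when $\lambda=O(\log n)$. For
$1\le\kappa\le2$ the exponent is at most $1+\kappa/2+1/(2\kappa)$ by~\cite{ABZ}.
This does not exceed the exponent $(7+\kappa)/4$ that~\eqref{eq:old} gives for
ordinary LU factorization with $\omega=9/4$. The problem remains open for
arbitrary patterns.

Finally, suppose that a solution is a product of three general matrices and that
no intermediate product is returned. Then the cost of \emph{every} nonempty
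pattern is $\M(n,n,\delta)$ up to a factor $n^\varepsilon$, where $\delta$ is
its degeneracy (Theorem~\ref{thm:three}).

\section{Rectangular products and error patterns}\label{sec:patterns}

We use the following standard facts~\cite{Str88,BCS}. For integer dimensions
bounded by a polynomial in $n$, an $a\times b$ by $b\times c$ product can be
computed in $\Os(\M(a,b,c))$ operations. Its border rank is at least
$\M(a,b,c)$. The function $\M$ is unchanged by field extension, and
$\M(a,b,c)\ge ab$. By Strassen's spectral theorem,
\[ \M(a,b,c)=\max_{(x,y,z)\in\Delta}a^xb^yc^z \]
for a compact set $\Delta\subseteq[0,1]^3$ that is invariant under permutations
and on which $x+y+z\ge2$.

Hence $\M$ is symmetric, nondecreasing and at most $abc$. Since $x\le1\le x+y$
on $\Delta$, we have for $q\ge1$
\begin{equation}\label{eq:scale}
 \M(qa,b,c)\le q\,\M(a,b,c)\le\M(qa,qb,c).
\end{equation}
For positive integers $b_\nu,c_\nu$ bounded by a polynomial in $n$, it follows
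that
\begin{equation}\label{eq:sum}
 \sum_\nu\M(a,b_\nu,c_\nu)=O(\log^2n)\cdot
 \M\Bigl(a,\sum_\nu b_\nu,\sum_\nu c_\nu\Bigr).
\end{equation}
To see this, group the terms by the binary orders of magnitude of $b_\nu$ and
$c_\nu$, and apply~\eqref{eq:scale} to each group. Also,
$\ln\M(a,\ell,v/a)$ is convex in $\ln a$ and invariant under $a\mapsto v/a$.
Therefore, for $1\le a\le v$,
\begin{equation}\label{eq:convex}
 \M(a,\ell,v/a)\text{ is nonincreasing up to }a=\sqrt v
 \text{ and is minimal there.}
\end{equation}

We also use sparse interpolation~\cite{BT}; see~\cite{Roche} for fast versions.
Let $x_1,\dots,x_u$ be distinct nonzero nodes. A vector $e\in\F^u$ with at most
$\sigma$ nonzero entries can be recovered from the \emph{power sums}
$\sum_ie_ix_i^t$, $0\le t<2\sigma$, in $\tilde O(\sigma+u)$ operations.

\begin{definition}
Let $\lambda\ge1$. A set $S$ of indices is \emph{$\lambda$-spread} if
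\[ |S\cap J'|\le\lambda\Bigl(1+|S\cap J|\,\frac{|J'|}{|J|}\Bigr) \]
for all intervals of indices $J'\subseteq J$. A pattern in a rectangular array
is $\lambda$-spread if the following holds for it and for its transpose: for
every interval $I$ of rows and every $t\ge1$, the set of columns with at least
$t$ cells in the rows $I$ is $\lambda$-spread.
\end{definition}

The property passes to contiguous blocks and is preserved by reversing the order
of the rows or columns. Taking $|I|=t=1$ shows that the errors of each row form a
$\lambda$-spread set. Now sum the inequality over $t=1,\dots,d$. We find that
those columns of $J'$ which have at most $d$ cells in the rows $I$ have, in
these rows, a total of at most
\begin{equation}\label{eq:count}
 \lambda\Bigl(d+|\Sigma\cap(I\times J)|\,\frac{|J'|}{|J|}\Bigr)
\end{equation}
cells.

\begin{lemma}\label{lem:order}
Permute the rows and the columns of any $\Sigma\subseteq[n]^2$ by independent
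uniform permutations. The result is $(9\log_2n)$-spread with probability at
least $1-1/n$.
\end{lemma}

\begin{proof}
Put $\lambda=9\log_2n$, which exceeds $2e$. Fix $I,t,J,J'$ and the row
permutation. The set $S$ of columns with at least $t$ cells in $I$ is uniform
among the sets of its size. Condition on $x=|S\cap J|$, and put $\mu=x|J'|/|J|$
and $u=\lceil\lambda(1+\mu)\rceil$. Then
\[ \Pr[\,|S\cap J'|\ge u\,]\le\binom xu\Bigl(\frac{|J'|}{|J|}\Bigr)^u
   \le(e\mu/u)^u\le2^{-\lambda}=n^{-9}. \]
There are at most $2n^7$ conditions, counting those for the transpose.
\end{proof}

The next lemma will let us add up the costs of a recursion. For the part of a
pattern inside a block, $c$ is still defined by~\eqref{eq:c} with middle
dimension~$n$.

\begin{lemma}\label{lem:block}
Let $\Sigma\subseteq[n]^2$ be $\lambda$-spread and $1\le q\le n$. For intervals
$I,J$ of length at most $n/q$,
\[ q\cdot c\bigl(\Sigma\cap(I\times J)\bigr)\le4\lambda^2\bigl(n^2+c(\Sigma)\bigr). \]
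\end{lemma}

\begin{proof}
Let $k=|\Sigma|$, and let $k'\ge1$ be the number of cells in the block. By the
transpose of~\eqref{eq:count}, the rows $I$ contain at most $\lambda(n+k/q)$
cells. Applying~\eqref{eq:count} with $d=|I|$ gives
\[ k'\le\lambda\bigl(n/q+\lambda(n+k/q)/q\bigr)\le4\lambda^2\max\{n/q,\;k/q^2\}. \]
If the maximum is $n/q$, then $\M(\sqrt{k'},n,\sqrt{k'})\le nk'\le4\lambda^2n^2/q$.
Otherwise $\sqrt k/q\ge1$, and~\eqref{eq:scale} gives
\[ \M(\sqrt{k'},n,\sqrt{k'})\le4\lambda^2\,\M(\sqrt k/q,n,\sqrt k/q)
   \le4\lambda^2\,\M(\sqrt k,n,\sqrt k)/q. \]

Next, suppose that at least $r$ rows have at least $d\ge r$ cells each in the
block; columns are treated in the same way. If $r\le2\lambda$, then
$\M(r,n,d)\le rnd\le2\lambda n^2/q$. So assume $d\ge r>2\lambda$. The total
weight $w$ of such a row satisfies $d\le\lambda(1+w/q)$, whence
$w\ge qd/(2\lambda)$. The set $S$ of all rows of at least this weight satisfies
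$r\le|S\cap I|\le\lambda(1+|S|/q)$, whence $|S|\ge qr/(2\lambda)$. Therefore
\[ c(\Sigma)\ge\M\Bigl(\frac{qr}{2\lambda},n,\frac{qd}{2\lambda}\Bigr)
   \ge\frac{q}{4\lambda^2}\,\M(r,n,d). \qedhere \]
\end{proof}

\section{Block recursive correction}\label{sec:upper}

The recursive Crout scheme of~\cite{DHPR} reduces our problem to correcting the
solution $Z\in\F^{m\times h}$ of a triangular system
\begin{equation}\label{eq:trsm}
 ZT=C-PQ.
\end{equation}
Here $T$ is invertible and upper triangular, and $P$ has $\ell$ columns, with
$m,h,\ell\le n$. The matrices $T,C,P,Q$ are known exactly, but the product $PQ$
is not formed. We put $\bar h=\max\{m,h\}$.

When $T=I$, one can compress both sides and compute $VZW=VCW-(VP)(QW)$ for
sparse matrices $V$ and $W$. Sketches of this kind are standard for
products~\cite{HA,Pagh,ABFK,BFN}. For general $T$, the matrix $T^{-1}W$ is
dense. If $W$ has $\sqrt k$ columns, forming $QT^{-1}W$ costs up to
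$\M(n,n,\sqrt k)$, which is too much. We therefore use vectors that are
supported in short windows of consecutive columns, and we invert only the
corresponding diagonal blocks of $T$. The price is that the windows must be
corrected from left to right.

\subsection{Sweeping over windows}

The rows of~\eqref{eq:trsm} are independent, so we may work on any subset of
them. A \emph{tiling} of such a subset consists of
\begin{itemize}
\item a partition of the columns into intervals, called \emph{windows};
\item a second partition of the columns into $O(\log n)$ nonempty \emph{classes}
 $K_\gamma$;
\item for each class $K_\gamma$, a partition of the rows into at most $a_\gamma$
 \emph{buckets}.
\end{itemize}
A \emph{tile} is the product of a bucket of class $\gamma$ with a set
$K_\gamma\cap J$, where $J$ is a window. Let $b_\gamma$ be the number of windows
that meet $K_\gamma$.

Let $V_{\gamma,t}$ be the matrix whose column $i$ has the single nonzero entry
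$\theta^{tni}$, in the row indexed by the bucket of $i$. Let
$w_{\gamma,J,t}\in\F^J$ have the entries $\theta^{tj}$ for $j\in K_\gamma\cap J$
and zeros elsewhere. Put
\[ \bar P=\begin{bmatrix}P&Z\end{bmatrix},\qquad
   \bar Q=\begin{bmatrix}Q\\T\end{bmatrix},\qquad
   \text{so that }\bar P\bar Q=C. \]
The subscript ${<}J$ selects the columns of $\bar P$, or the rows of $\bar Q$,
that come before those of the window $J$.

\begin{algorithm}[ht]
\caption{\texttt{Sweep}}\label{alg:sweep}
\begin{algorithmic}[1]
\Require System~\eqref{eq:trsm}, a candidate $\cZ$, a tiling, a bound $\sigma$
\Ensure $\cZ=Z$ on the tiled rows, if each tile had at most $\sigma$ errors
\ForAll{$\gamma$, windows $J$ meeting $K_\gamma$, and $0\le t<2\sigma$}
 \State $z_{\gamma,J,t}\gets T_{JJ}^{-1}w_{\gamma,J,t}$ and
  $y_{\gamma,J,t}\gets\bar Q_{<J,J}\,z_{\gamma,J,t}$
\EndFor
\For{each window $J$, from left to right}
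 \ForAll{classes $K_\gamma$ meeting $J$, and $0\le t<2\sigma$}
  \State\label{l:syn} $s_{\gamma,t}\gets
   V_{\gamma,t}(C_Jz_{\gamma,J,t}-\cZ_Jw_{\gamma,J,t})
   -(V_{\gamma,t}\bar P_{<J})\,y_{\gamma,J,t}$
 \EndFor
 \State Interpolate the errors in each tile of $J$ from the $s_{\gamma,t}$
 \State Correct $\cZ_J$ and use it as the next block of columns of $\bar P$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sweep}
Algorithm~\ref{alg:sweep} is correct. Whether or not the bound $\sigma$ holds,
it can be run in
\[ \Os\Bigl(\sigma n\bar h+\sigma\sum_\gamma\M(a_\gamma,n,b_\gamma)\Bigr) \]
operations.
\end{lemma}

\begin{proof}
Assume that the windows before $J$ have been corrected. Since $T$ is triangular,
$Z_JT_{JJ}=C_J-\bar P_{<J}\bar Q_{<J,J}$. Hence line~\ref{l:syn} computes
$V_{\gamma,t}(Z_J-\cZ_J)w_{\gamma,J,t}$. Each entry of this vector is the $t$th
power sum of the errors in one tile, where cell $(i,j)$ has the node
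$\theta^{ni+j}$. These nodes are distinct, so interpolation recovers the errors.

For the cost, fix $\gamma$ and $t$. The vectors $z$ and $y$ cost $O(n|J|)$ per
window. The first term of line~\ref{l:syn} costs $O(m|J|)$ per window. Computing
the columns of $V_{\gamma,t}\bar P$ as they become available costs $O(mn)$ in
all.

We evaluate the products $(V_{\gamma,t}\bar P_{<J})y_{\gamma,J,t}$ in relaxed
fashion~\cite{vdH}. The contribution of $P$ to all of them is one product of
format $a_\gamma\times\ell\times b_\gamma$. For the rest, halve the list of
windows recursively. When a left half has been corrected, one matrix product
adds the contribution of its columns to all windows of the right half that meet
$K_\gamma$. This is possible because all the vectors $y$ are known from the
start. At a given depth, the inner dimensions of these products sum to at most
$h$, and their last dimensions sum to at most $b_\gamma$. By~\eqref{eq:sum},
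they cost $\Os(\M(a_\gamma,n,b_\gamma))$ together.

Finally, there are at most $mh$ nonempty tiles, of total size at most $mh$. All
interpolations thus cost $\tilde O(\sigma mh)$.
\end{proof}

\subsection{Triangular solves with a spread pattern}

To choose the tilings, we need the weights of the rows and columns of
$E=Z-\cZ$. They can be estimated by sampling, as for sparse products~\cite{PS}.

\begin{lemma}\label{lem:weights}
With $O(n\bar h\log^2n)$ operations and failure probability at most $n^{-5}$,
one can compute for every row and column of $E$ an estimate $\hat w$ of its
weight $w$. The estimate is zero or a power of two, and $w\le\hat w\le32w$.
\end{lemma}

\begin{proof}
Multiplying $E=(C-PQ)T^{-1}-\cZ$ by a vector on either side costs $O(n\bar h)$.
For each power of two $g$ with $2\le g\le4n$, use $O(\log n)$ random $0/1$
vectors whose entries are independently $1$ with probability $1/g$. A row or
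column of weight $w$ gives a nonzero result with probability at most $w/g$. If
$2w\le g<4w$, the vector meets exactly one error with probability
$(w/g)(1-1/g)^{w-1}\ge1/8$, and the result is then nonzero. Let $\hat w$ be the
largest $g$ for which more than $1/16$ of the results are nonzero, or $0$ if
there is none. The claim follows from Chernoff's bound.
\end{proof}

In Algorithm~\ref{alg:trsm}, ``$b$ windows'' means $\min\{b,h\}$ intervals whose
lengths differ by at most one. Either they are single columns, or each has
length at most $2h/b$. Empty classes and empty sets of rows are skipped.

\begin{algorithm}[ht]
\caption{\texttt{SpreadTrsm}}\label{alg:trsm}
\begin{algorithmic}[1]
\Require System~\eqref{eq:trsm} and a candidate $\cZ$
\Ensure $Z$, with high probability
\State Estimate all weights, and let $\hat k$ be the sum of the row estimates
\State \textbf{if} $\hat k=0$ \textbf{then return} $\cZ$ \textbf{else}
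 $s\gets\lceil\hat k^{1/2}\rceil$
\State For each power of two $d>32s$, let $I_d$ and $K_d$ be the sets of rows
 and of columns with estimate $d$
\State Let $I_0$ and $K_0$ be the remaining rows and columns
\For{$\sigma=1,2,4,\dots$, each time on a fresh copy of $\cZ$}
 \State\label{l:heavy} For each $d>32s$, \texttt{Sweep} the rows $I_d$ with $d$
  windows, one class, and one row per bucket
 \State\label{l:light} \texttt{Sweep} the rows $I_0$ with $s$ windows and the
  classes $K_0,K_d$; assign the rows independently and uniformly to $a_0=s$
  buckets for $K_0$, and to $a_d=d$ buckets for $K_d$
 \State \textbf{return} the result if it passes $O(\log n)$ Freivalds tests
  of~\eqref{eq:trsm}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:trsm}
Suppose that the errors of $\cZ$ form a $\lambda$-spread pattern $\Sigma$. With
probability at least $1-n^{-3}$, Algorithm~\ref{alg:trsm} returns $Z$ after
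$\Os\bigl(\lambda^2(n\bar h+c(\Sigma))\bigr)$ operations.
\end{theorem}

\begin{proof}
Assume that the estimates are valid and that no wrong result passes the tests.
Let $k=|\Sigma|\ge1$, so that $\sqrt k\le s\le7\sqrt k$.

We first bound the cost of one iteration. For $d>32s$, the rows in $I_d$ and the
columns in $K_d$ have weight at least $d/32>s$. Each of these two sets thus has
at most $k/s\le s<d/32$ elements. If $r\ge1$ is its size,
then~\eqref{eq:c} and~\eqref{eq:scale} give $\M(r,n,d)\le32\,c(\Sigma)$. This
bounds the product term of Lemma~\ref{lem:sweep} for $I_d$ in
line~\ref{l:heavy}. It also bounds the term for $K_d$ in line~\ref{l:light},
since $b_d\le|K_d|$. The term for $K_0$ is at most $\M(s,n,s)\le49\,c(\Sigma)$.
One iteration therefore costs $\Os(\sigma(n\bar h+c(\Sigma)))$.

It remains to bound the number of errors in a tile. A tile of line~\ref{l:heavy}
is the part of a row of weight at most $d$ that lies in one of $d$ windows. It
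contains at most $3\lambda$ errors.

In line~\ref{l:light}, each row has weight at most $32s$, so it has at most
$65\lambda$ errors in any window $J$. By~\eqref{eq:count} and $k\le s^2$, the
columns $K_0\cap J$ contain at most $\lambda(32s+2s)$ errors. Likewise, the
columns $K_d\cap J$ contain at most $\lambda(d+2s)$. In both cases, at most
$34\lambda a_\gamma$ rows have an error in $K_\gamma\cap J$. The number of these
rows in a given bucket is binomial with mean at most $34\lambda$. With
probability at least $1-n^{-5}$, it is $O(\lambda+\log n)$ for all tiles at
once. Hence an iteration with $\sigma=O(\lambda^2\log n)$ succeeds.
\end{proof}

\subsection{Correcting the factors}

Algorithm~\ref{alg:lu} is the recursion of~\cite{DHPR}, with
Algorithm~\ref{alg:trsm} as its triangular solver. For an interval $D$, we write
${<}D$ for the indices that precede it.

\begin{algorithm}[ht]
\caption{\texttt{SpreadLU}$(D)$}\label{alg:lu}
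\begin{algorithmic}[1]
\Require $L_{D,<D}$ and $U_{<D,D}$ are already correct
\Ensure $\cL_{DD}$ and $\cU_{DD}$ are corrected
\If{$D=\{j\}$}
 \State $u_{jj}\gets a_{jj}-\sum_{i<j}l_{ji}u_{ij}$
\Else
 \State Split $D$ into a first half $J$ and a second half $I$
 \State \texttt{SpreadLU}$(J)$
 \State Correct $\cL_{IJ}$ using $L_{IJ}U_{JJ}=A_{IJ}-L_{I,<D}U_{<D,J}$
 \State Correct $\cU_{JI}$ using the transpose of
  $L_{JJ}U_{JI}=A_{JI}-L_{J,<D}U_{<D,I}$
 \State \texttt{SpreadLU}$(I)$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lu}
Let $A$ be invertible with generic rank profile, and let the errors of $\cL,\cU$
form a $\lambda$-spread pattern $\Sigma$. With probability at least $1-1/n$, the
call \texttt{SpreadLU}$([n])$ returns $L$ and $U$ after
\[ \Os\bigl(\lambda^4(n^2+c(\Sigma))\bigr) \]
operations. Neither $\Sigma$ nor $\lambda$ is part of the input.
\end{theorem}

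\begin{proof}
The equations used are blocks of $A=LU$. By induction, all their terms except
the block being corrected are known when they are needed. There are fewer than
$2n$ calls to Algorithm~\ref{alg:trsm}, so all succeed with probability at least
$1-1/n$.

The diagonal entries cost $O(n^2)$. At depth $i$, put $q=2^i$. There are at most
$2q$ calls at this depth, on blocks whose sides are at most $n/q$. Each block
inherits a $\lambda$-spread pattern. By Theorem~\ref{thm:trsm} and
Lemma~\ref{lem:block}, each call costs $\Os(\lambda^4(n^2+c(\Sigma))/q)$. There
are $O(\log n)$ depths.
\end{proof}

\begin{remark}
Spread patterns need not be random. Under a two-dimensional cyclic distribution
of the array, the entries held by one node form a product of two residue
classes. This pattern is $2$-spread.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $\F$ is infinite. An \emph{algebraic algorithm} performs field
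operations, may use any constants of $\F$, and branches on zero tests and on
random choices from finite sets. It may depend on $n$ and $\Sigma$ in any way.

We give the algorithm the matrix $A$ and all entries of $L,U$ outside $\Sigma$.
We say that it \emph{completes} $\Sigma$ in $\tau$ steps if, for a Zariski dense
set of matrices $A$, it outputs the entries on $\Sigma$ within $\tau$ steps with
positive probability. Any algorithm that corrects the pattern $\Sigma$ does so
when the missing entries are set to zero. We also allow $\rho$ additional inputs,
called \emph{checksums}, which are arbitrary rational functions of $A$.

There are finitely many execution paths of length at most $\tau$. Hence one of
them gives the right output on a dense set. This path is a straight-line program
that computes the required rational functions. We expand all its values at a
point of that dense set, where no divisor vanishes. The following truncation
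argument is due to Strassen~\cite{Str73}; we only keep track of the inputs.

\begin{lemma}\label{lem:quad}
Consider a straight-line program whose inputs are power series. Suppose that it
has at most $\tau$ nonscalar multiplications and divisions, and that every
divisor has a nonzero constant term. Then there are $\tau$ products of two
linear forms with the following property: the quadratic part of every computed
value lies in the span of these products and of the quadratic parts of the
inputs.
\end{lemma}

\begin{proof}
Write $f_i$ for the part of degree $i$ of $f$. If $h=fg$, then
$h_2=f_0g_2+g_0f_2+f_1g_1$. If $h=f/g$, then $g_0h_2=f_2-h_0g_2-h_1g_1$. Each
such step adds one product, and linear steps add none.
\end{proof}

This lemma will give us some space of linear combinations of the entries of a
matrix product, but we have no control over which space. The next lemma shows
that every such space is expensive. Degeneration to a Borel-fixed subspace was
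applied to matrix multiplication by Landsberg and Micha{\l}ek~\cite{LM}.

\begin{lemma}\label{lem:borel}
Let $X$ and $Y$ be matrices of variables, of sizes $r\times\ell$ and
$\ell\times m$. Let $\mathcal W$ be a space of linear forms on $\F^{r\times m}$
of dimension $v\ge1$. Suppose that all $\varphi(XY)$, $\varphi\in\mathcal W$,
lie in the span of $\tau$ products of two linear forms in $(X,Y)$. Then
\[ 2\tau(1+\ln r)\ge\M(a,\ell,v/a),\qquad a=\min\{r,\sqrt v\}. \]
\end{lemma}

\begin{proof}
We may assume that $\F$ is algebraically closed. The bilinear part of each
product is a sum of two terms $f(X)g(Y)$. So the space of bilinear forms
$\{\varphi(XY):\varphi\in\mathcal W\}$ has rank at most $2\tau$.

Consider all $v$-dimensional spaces $\mathcal W'$ for which the corresponding
space of bilinear forms has border rank at most $2\tau$. They form a nonempty
closed subset of a Grassmannian. It is stable under
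$\mathrm{GL}_r\times\mathrm{GL}_m$, which acts by changes of variables in $X$
and $Y$. By Borel's fixed point theorem~\cite{Borel}, it contains a space fixed
by the connected solvable group generated by scaling rows and columns and by
adding multiples of earlier rows or columns to later ones.

The coordinate forms have distinct weights under the scalings, so this space is
spanned by $v$ of them. By the additions, their positions are closed under
decreasing either index. They thus form a Young diagram with row lengths
$\mu_1\ge\dots\ge\mu_r\ge0$.

Put $H=1+\ln r$. Since $\sum_i\mu_i=v$ and $\sum_{i\le r}1/i\le H$, some $i$
satisfies $i\mu_i\ge v/H$. In particular $i\le\min\{r,v\}$. The diagram contains
an $i\times\mu_i$ rectangle, that is, a full product of format
$i\times\ell\times\mu_i$. By~\eqref{eq:scale} and~\eqref{eq:convex},
\[ 2\tau H\ge H\,\M(i,\ell,\mu_i)\ge\M(i,\ell,v/i)\ge\M(a,\ell,v/a). \qedhere \]
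\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Sigma$ be any pattern, and suppose that an algebraic algorithm over an
infinite field completes $\Sigma$ in $\tau$ steps with $\rho$ checksums. Let
$1\le\ell<n$, and let $\Sigma'\subseteq\Sigma\cap\{\ell+1,\dots,n\}^2$ lie in $r$
rows or in $r$ columns. If $v=|\Sigma'|-\rho\ge1$, then
\[ 2\tau(1+\ln 2r)\ge\M(a,\ell,v/a),\qquad a=\min\{2r,\sqrt v\}. \]
\end{theorem}

\begin{proof}
Take a straight-line program and a base point as above. Split the base matrix
into blocks $A_{ij}$, with $A_{11}$ of order $\ell$. Put $m=n-\ell$ and
$X_0=A_{21}A_{11}^{-1}$. Let $S_0=A_{22}-X_0A_{12}=L_0U_0$ be the Schur
complement with its factorization. Run the program on the affine family
\[ A(X,Y)=\begin{bmatrix}A_{11}&A_{12}+Y\\
   A_{21}+XA_{11}&A_{22}+X_0Y+XA_{12}\end{bmatrix}, \]
where $X$ is $m\times\ell$ and $Y$ is $\ell\times m$. The first $\ell$ columns
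of $L$ and the first $\ell$ rows of $U$ are affine in $(X,Y)$. The Schur
complement is exactly $S_0-XY$.

For an $m\times m$ matrix $E$ with strictly lower part $E_L$ and upper part
$E_U$, put
\[ \Psi(E)=E_LU_0+L_0E_U. \]
This is the differential of the map from factors to their product. It is
invertible, because $L_0^{-1}\Psi(E)U_0^{-1}$ has strictly lower part
$L_0^{-1}E_L$ and upper part $E_UU_0^{-1}$. Let $\Phi=\Psi^{-1}$. The quadratic
part of the trailing $m\times m$ block of the array of factors is then
$-\Phi(XY)$.

Apart from the checksums, the only inputs with a quadratic part are therefore
the trailing entries outside $\Sigma$. By Lemma~\ref{lem:quad}, for each cell
$\alpha\in\Sigma'$ there is a linear form
\[ \varphi_\alpha=\Phi_\alpha+\sum_{\beta\notin\Sigma}x_{\alpha\beta}\Phi_\beta,
   \qquad x_{\alpha\beta}\in\F, \]
such that $\varphi_\alpha(XY)$ lies in the span of $\tau$ fixed products and of
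$\rho$ fixed quadratic forms. The sum runs over trailing cells. Let $E_{\alpha'}$
be the matrix unit at a cell $\alpha'\in\Sigma'$. Then
$\varphi_\alpha(\Psi(E_{\alpha'}))$ is $1$ if $\alpha=\alpha'$ and $0$
otherwise. So the $\varphi_\alpha$ are linearly independent on the space
$\mathcal E$ spanned by the $\Psi(E_{\alpha'})$. Their span has a
$v$-dimensional subspace $\mathcal W$ for which the $\tau$ products alone
suffice.

Suppose that $\Sigma'$ lies in a set $I$ of $r$ rows. The columns of every
matrix in $\mathcal E$ are combinations of the $2r$ vectors $e_i$ and $L_0e_i$,
$i\in I$. Let $G$ be the $m\times2r$ matrix of these vectors, so that
$\mathcal E\subseteq G\,\F^{2r\times m}$. The forms $Z\mapsto\varphi(GZ)$,
$\varphi\in\mathcal W$, thus still span a space of dimension $v$. Substitute
$X=GX'$ and apply Lemma~\ref{lem:borel}. If $\Sigma'$ lies in $r$ columns, the
transposed argument applies, with the row vectors $e_j^{\mathsf T}$ and
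$e_j^{\mathsf T}U_0$.
\end{proof}

\begin{corollary}\label{cor:spread}
If an algebraic algorithm over an infinite field completes a $\lambda$-spread
pattern $\Sigma$ in $\tau$ steps without checksums, then
\[ c(\Sigma)=O\bigl(\lambda(n^2+\tau\log n)\bigr). \]
Hence Algorithm~\ref{alg:lu} corrects $\Sigma$ in $\Os(\lambda^5(n^2+\tau))$
operations.
\end{corollary}

\begin{proof}
If $n<8\lambda$, then $c(\Sigma)\le n^3\le8\lambda n^2$. Otherwise put
$\ell=\lfloor n/(4\lambda)\rfloor$, which is at least $n/(8\lambda)$. We bound
each term of~\eqref{eq:c}.

Let $k=|\Sigma|$. If $k\le8\lambda n$, then
$\M(\sqrt k,n,\sqrt k)\le8\lambda n^2$. Assume $k>8\lambda n$.
By~\eqref{eq:count}, the first $\ell$ columns contain at most $\lambda n+k/4$
cells, and so do the first $\ell$ rows. At least $k/4$ cells thus lie in the
trailing block. Apply Theorem~\ref{thm:lower} to all of them, with $r=n-\ell$.
This gives
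\[ \M(\sqrt k,n,\sqrt k)\le32\lambda\,\M(\sqrt k/2,\ell,\sqrt k/2)
   =O(\lambda\tau\log n). \]

Now suppose that at least $r$ rows have weight at least $d\ge r$; columns are
treated in the same way. If $r\le4\lambda$, then $\M(r,n,d)\le4\lambda n^2$.
Assume $r>4\lambda$. A $\lambda$-spread set $S$ with $|S|>4\lambda$ has at most
$\lambda+|S|/4\le|S|/2$ elements among the first $\ell$ indices. We can
therefore choose $r_0=\lceil r/2\rceil$ rows with $d_0=\lceil d/2\rceil$ cells
each in the trailing block. In Theorem~\ref{thm:lower} we have $v=r_0d_0$ and
$r_0\le a\le2r_0$, so
\[ \M(r,n,d)\le64\lambda\,\M(r/2,\ell,d/4)\le64\lambda\,\M(a,\ell,v/a)
   =O(\lambda\tau\log n). \qedhere \]
\end{proof}

\begin{corollary}\label{cor:random}
Fix $0<\eta\le1$. Let each cell belong to $\Sigma$ independently with
probability $p\ge1/n$, and put $k=pn^2$. With probability $1-o(1)$, the pattern
has the following two properties.
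\begin{enumerate}
\item Algorithm~\ref{alg:lu} corrects it in
 $\Os(n^2+\M(\sqrt k,n,\sqrt k))$ operations.
\item Over an infinite field, every algebraic algorithm that completes it with
 at most $(1-\eta)k$ checksums needs
 $\Omega(\M(\sqrt k,n,\sqrt k)/\log n)$ steps.
\end{enumerate}
\end{corollary}

\begin{proof}
The distribution of $\Sigma$ is invariant under row and column permutations, so
Lemma~\ref{lem:order} applies. We have $pn\le\sqrt k$ and $k\ge n$. By
Chernoff's bound, with probability $1-o(1)$ we have $|\Sigma|\le2k$ and all
weights are at most $6\sqrt k$. Then $c(\Sigma)=O(\M(\sqrt k,n,\sqrt k))$, and
Theorem~\ref{thm:lu} gives the first claim.

For the second, take $\ell=\lfloor\eta n/8\rfloor$. The expected number of cells
of $\Sigma$ in the trailing block is at least $(1-\eta/4)k$. With probability
$1-o(1)$ there are at least $(1-\eta/2)k$. Apply Theorem~\ref{thm:lower} with
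$r=n-\ell$ and $v\ge\eta k/2$.
\end{proof}

\begin{remark}
With $2|\Sigma|$ correct power sums of the array as checksums, sparse
interpolation corrects the factorization in $\tilde O(n^2)$ operations. So the
exponent stays unchanged up to $(1-\eta)k$ checksums and has fallen to $2$ by
about $2k$.
\end{remark}

\section{System solving}\label{sec:systems}

We now consider $XA=B$ with $B\in\F^{n\times n}$. Suppose first that the server
returns candidates for $L$, $U$, $Y=BU^{-1}$ and $X$, as in~\cite{DHPR}. We
correct the factors by Algorithm~\ref{alg:lu}. We then apply
Algorithm~\ref{alg:trsm} to $YU=B$ and, with the order of the columns reversed,
to $XL=Y$. For independent errors of rate $p=k/n^2\ge1/n$, the total cost is
$\Os(n^2+\M(\sqrt k,n,\sqrt k))$. The next two subsections treat cases in which
less is returned.

\subsection{Correcting $L$ and $U^{-1}$ directly}

Let $R=U^{-1}$. We are given $A$ and triangular candidates $\cL,\cR$, but no
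candidate for $U$. A zero on the diagonal of $\cR$ is certainly wrong, and we
replace it by $1$. The two unknown matrices satisfy one triangular system:
\[ NU=\begin{bmatrix}A\\I\end{bmatrix},\qquad
   N=\begin{bmatrix}L\\R\end{bmatrix},\qquad
   \cN=\begin{bmatrix}\cL\\\cR\end{bmatrix}. \]
We cannot afford to compute $U$. Instead, we carry a sketch $D=UW$ through the
elimination.

Cut $[n]$ into $b$ windows. We assume that, for some $\sigma\le n$ and every
window $J$,
\begin{enumerate}
\item[(a)] each row of $\cN$ has at most $\sigma$ errors in the columns $J$;
\item[(b)] at most $\sigma$ columns of the diagonal block $\cR_{JJ}$ contain
 errors.
\end{enumerate}
Let $\Theta_J=(\theta^{jt})_{j\in J,\,0\le t<4\sigma}$. Let $W$ be block
diagonal with the blocks $\cR_{JJ}\Theta_J$. Its block columns, and those of
$D$, are indexed by the windows. We write $N_J$ for the columns of $N$ in $J$.

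\begin{algorithm}[ht]
\caption{\texttt{InverseFactor}}\label{alg:inv}
\begin{algorithmic}[1]
\Require $A,\cL,\cR$, with windows and a bound $\sigma$ satisfying (a) and (b)
\Ensure $L$ and $R=U^{-1}$
\State $H\gets\left[\begin{smallmatrix}A\\I\end{smallmatrix}\right]W$
 \Comment{$H=ND$}
\For{each window $J$, from left to right}
 \State\label{l:upd} Form the block column $H'_{*J}$ and the rows $H'_{J*}$ of
  $H'=H-\sum_{K<J}N_KD_{K*}$
 \State\label{l:dec} Interpolate each row of $G-\cN_J$ from
  $H'_{*J}-\cN_J\Theta_J$ \Comment{$G=N_JU_{JJ}\cR_{JJ}$}
 \State\label{l:fac} Factor the rows $J$ of $G$ as $L_{JJ}T$, and set
  $N_J\gets GT^{-1}$
 \State\label{l:row} $D_{J*}\gets L_{JJ}^{-1}H'_{J*}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inv}
Under \textup{(a)} and \textup{(b)}, Algorithm~\ref{alg:inv} deterministically
computes $L$ and $R$ in $\Os(\sigma\,\M(n,n,b))$ operations.
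\end{theorem}

\begin{proof}
Assume that $N_K$ and $D_{K*}$ are known for all $K<J$. Then
$H'=\sum_{K\ge J}N_KD_{K*}$. The matrix $D$ is block upper triangular and $L$ is
lower triangular. With $T=U_{JJ}\cR_{JJ}$ and $G=N_JT$, we get
\[ H'_{*J}=G\,\Theta_J,\qquad H'_{J*}=L_{JJ}D_{J*}. \]
Since $U_{JJ}R_{JJ}=I$, we have $T-I=U_{JJ}(\cR_{JJ}-R_{JJ})$. By (b), this
matrix has at most $\sigma$ nonzero columns. Together with (a), it follows that
every row of
\[ G-\cN_J=(N_J-\cN_J)+N_J(T-I) \]
has at most $2\sigma$ nonzero entries. Line~\ref{l:dec} has $4\sigma$ power sums
of each row, so it recovers $G$. The rows $J$ of $G$ equal $L_{JJ}T$, where $T$
is invertible and upper triangular. By uniqueness of the LU factorization,
lines~\ref{l:fac} and~\ref{l:row} are correct.

Forming $H$ and performing all interpolations costs $\tilde O(\sigma n^2)$.
Line~\ref{l:fac} is carried out one column at a time. Column $j$ of $T$ equals
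$e_j$ exactly when column $j$ of $L_{JJ}T$ has zeros above the diagonal and a
$1$ on it. In that case, column $j$ of $N$ is copied from $G$. There are at most
$\sigma$ other columns. For each of them, forward substitution with the earlier
columns of $L_{JJ}$ gives column $j$ of $T$, and $G=N_JT$ then gives column $j$
of $N$. This costs $O(\sigma n|J|)$ per window.

For line~\ref{l:upd}, keep two copies of $H$, one for its block columns and one
for its rows, and halve the list of windows recursively. When a left half
$\mathcal K$ is finished and the right half is $\mathcal J$, subtract
$N_{\mathcal K}D_{\mathcal K\mathcal J}$ from the block columns $\mathcal J$ of
the first copy. Subtract $L_{\mathcal J\mathcal K}D_{\mathcal K*}$ from the rows
$\mathcal J$ of the second. Each pair $K<J$ is treated exactly once in each
copy. At a given depth, the sets $\mathcal K$ are disjoint, and so are the sets
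$\mathcal J$. By~\eqref{eq:sum}, all these products cost
$\Os(\M(2n,n,4\sigma b))$. The triangular solves of line~\ref{l:row}, done by
the usual halving recursion, satisfy the same bound for the same reason. We
conclude by~\eqref{eq:scale} and $\M(n,n,b)\ge n^2$.
\end{proof}

\begin{corollary}\label{cor:inv}
Let $s\le n$ be a positive integer, and store $\cL,\cR$ in one array. Suppose
that their errors form a $\lambda$-spread pattern with at most $s^2$ cells and
at most $s$ per row. Given $s$ and $\lambda$, they can be corrected
deterministically in $\Os(\lambda^2\M(n,n,s))$ operations. In particular,
independent errors of known rate $p=k/n^2\ge1/n$ are corrected in
$\Os(\M(n,n,\sqrt k))$ operations, with probability $1-o(1)$.
\end{corollary}

\begin{proof}
Take $s$ windows of length at most $2n/s$. A row has at most $3\lambda$ errors
in a window. By the transpose of~\eqref{eq:count}, the rows of a window $J$
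contain at most $3\lambda s$ errors. So at most
$\lambda(1+6\lambda)\le7\lambda^2$ columns of $J$ have an error in the rows $J$.
Thus (a) and (b) hold with $\sigma=\min\{n,\lceil7\lambda^2\rceil\}$. For
independent errors, the proof of Corollary~\ref{cor:random} allows
$\lambda=9\log_2n$ and $s=\min\{n,\lceil6\sqrt k\rceil\}$.
\end{proof}

Once $L$ and $R$ are correct, a candidate for $X$ is corrected by
Algorithm~\ref{alg:trsm} from $XL=BR$. For independent errors of the same rate,
this stays within the bound of Corollary~\ref{cor:inv}.

\subsection{Three factors and no intermediate result}

Suppose that the solution is $X=BPQ$, where $P$ and $Q$ are general $n\times n$
matrices with $A^{-1}=PQ$. The client knows $B,P,Q$. If the server returns
candidates for both $BP$ and $X$, two calls to Algorithm~\ref{alg:trsm} with
$T=I$ correct them. If it returns only a candidate for $X$, a different
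parameter governs the cost.

The \emph{degeneracy} of a nonempty pattern is the largest $\delta$ such that
some nonempty submatrix has at least $\delta$ cells of the pattern in each of
its rows and columns. Recovery by peeling sparse rows and columns is
known~\cite{Becker,MR}. The new part of the next theorem is the lower bound on
arithmetic operations.

\begin{theorem}\label{thm:three}
Let $\Sigma$ be any nonempty pattern, of degeneracy $\delta$. Errors on $\Sigma$
in $BPQ$ can be corrected with high probability in $\Os(\M(n,n,\delta))$
operations, without knowledge of $\Sigma$. Conversely, over an infinite field,
every algebraic algorithm that computes the entries of $BPQ$ on $\Sigma$ from
$B,P,Q$ and the other entries needs $\Omega(\M(n,n,\delta))$ steps.
\end{theorem}

\begin{proof}
Call rows and columns \emph{lines}. A subpattern with $u$ nonempty lines has at
most $\delta u$ cells, as one sees by repeatedly removing a lightest line. At
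least half of its nonempty lines thus have weight at most $4\delta$. We compute
$8\delta$ power sums of every row of the error matrix in $\Os(\M(n,n,\delta))$
operations. We interpolate, and apply those row corrections that pass Freivalds
tests. We then do the same for the columns. Such a round at least halves the
number of erroneous lines. The value of $\delta$ is guessed, and the guess is
doubled after each round that fails to halve this number.

For the lower bound, take a straight-line program of length $\tau$ and a base
point $(B_0,P_0,Q_0)$ as in Section~\ref{sec:lower}, with $P_0$ invertible. Let
$\Lambda$ be a constant matrix supported on $\Sigma$. Let $f$ be the combination
of the outputs with the coefficients $\Lambda$. View $f$ as a function of
$B,P,Q$ and of independent variables $h$ for the entries outside $\Sigma$. By
the Baur--Strassen theorem~\cite{BS}, all partial derivatives of $f$ are
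computed with $O(\tau)$ nonscalar operations and no new divisors.

Now substitute the true entries of $BPQ$ for $h$, and put
$W=\Lambda-\partial f/\partial h$. This matrix agrees with $\Lambda$ on
$\Sigma$. After the substitution $f=\sum\Lambda_{ij}(BPQ)_{ij}$, so the chain
rule gives
\[ \frac{\partial f}{\partial B}=WQ^{\mathsf T}P^{\mathsf T},\qquad
   \frac{\partial f}{\partial P}=B^{\mathsf T}WQ^{\mathsf T},\qquad
   \frac{\partial f}{\partial Q}=P^{\mathsf T}B^{\mathsf T}W. \]

The value $W_0$ of $W$ at the base point is linear in $\Lambda$. Let $I\times J$
be a submatrix that attains the degeneracy, and put $m=\max\{|I|,|J|\}$. It has
at least $\delta m$ cells of $\Sigma$. As $\Lambda$ varies, the $I\times J$
submatrices of $W_0$ thus span a space of dimension at least $\delta m$. By
Flanders' theorem~\cite{Fla}, a space of $|I|\times|J|$ matrices of rank less
than $\delta$ has dimension at most $(\delta-1)m$. We can therefore fix
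$\Lambda$ so that $W_0$ has rank at least $\delta$.

Set $P=P_0$, $B=B_0+B'$ and $Q=Q_0+Q'$. Let $B'$ have variables in its first
$\lfloor n/2\rfloor$ columns and zeros elsewhere. Let $P_0Q'$ have variables in
its last $\lceil n/2\rceil$ rows and zeros elsewhere. Then $B'P_0Q'=0$, so no
input has a quadratic part. Up to constant invertible factors, the program
computes $W$, $WQ^{\mathsf T}$, $B^{\mathsf T}W$ and
$B^{\mathsf T}WQ^{\mathsf T}$. By linear steps it also computes
$(B-B_0)^{\mathsf T}W(Q-Q_0)^{\mathsf T}P_0^{\mathsf T}$, whose quadratic part
is
\[ B'^{\mathsf T}\,W_0\,(P_0Q')^{\mathsf T}. \]
This bilinear map restricts to a matrix product of format
$\lfloor n/2\rfloor\times\delta\times\lceil n/2\rceil$. By Lemma~\ref{lem:quad},
its rank is $O(\tau)$. Hence $\M(n,n,\delta)=O(\tau)$.
\end{proof}

\begin{remark}
A pattern with $k\ge2n$ cells has $\delta\ge k/(2n)$. Without the intermediate
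product, every such pattern thus costs $\Omega(\M(n,n,k/n))$, including random
ones. By~\eqref{eq:convex}, we have $\M(n,n,k/n)\ge\M(\sqrt k,n,\sqrt k)$.
Whether the gap is polynomial depends on the true rectangular exponents.
\end{remark}

\section{Conclusion}

For almost every ordering of every error pattern, the algebraic cost of
correcting a dense LU factorization is determined, up to a factor
$n^\varepsilon$, by the row and column weights of the pattern. One algorithm
attains it without knowing the positions. Several questions remain.
\begin{itemize}
\item What is the cost of patterns that are not spread? Theorem~\ref{thm:lower}
 still applies to them, but Algorithm~\ref{alg:lu} may not match it.
\item Can $L$ and $U^{-1}$ be corrected for arbitrary patterns within the bound
 of Corollary~\ref{cor:inv}? Even for independent errors, we do not know whether
 that bound is optimal.
\item Do the lower bounds hold for non-algebraic algorithms over a fixed finite
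 field, and what replaces $c(\Sigma)$ when the input is sparse?
\end{itemize}

\end{document}
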